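\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\title{\textbf{A Direct Proof of Robust Stackelberg Null Controllability for Linear Stochastic Kuramoto--Sivashinsky--Korteweg--de Vries Equations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

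\begin{abstract}
We give a short proof of the robust Stackelberg null controllability theorem of Elgrou, Oukdach and Rhandi for a one-dimensional linear stochastic Kuramoto--Sivashinsky--Korteweg--de Vries (KS--KdV) equation. As in their theorem, one leader is localized in the drift, a second leader acts everywhere in the diffusion, the penalties on the follower and the disturbances are large, and the targets decay at the final time. Their geometric condition on the control and observation regions is not needed. We first prove, from scratch, a Carleman estimate for a single equation whose weights depend only on time. It allows the leaders to make the state decay as fast as the source term. The saddle point preserves this decay, and the theorem follows from the contraction principle. No coupled forward--backward system is used.
\end{abstract}

\section{Introduction}

The KS--KdV equation
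\[
y_t+k\,y_{xx}+y_{xxx}+\eta\,y_{xxxx}+y\,y_x=0,\qquad k,\eta>0,
\]
goes back to Benney's study of long waves on liquid films \cite{Benney}. Its three linear spatial terms describe instability, dispersion and damping. Elgrou, Oukdach and Rhandi \cite{EOR} considered a linear version driven by noise. In their problem, two leaders must bring the state to zero while a follower tracks given targets against worst-case disturbances. This paper gives a simpler proof of their main theorem, under fewer assumptions.

We begin with the notation. Fix $T>0$, put $Q=(0,T)\times(0,1)$, and let $\cO,\cD,\cO_d^0,\cO_d^1,\cO_d^2$ be nonempty open subsets of $(0,1)$. Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. A subscript $\mathcal F$ marks spaces of adapted processes. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(0,1)$, and set $\|\xi\|_\Omega^2=\E\|\xi\|^2$. The norm and scalar product of
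\[
\cH=L^2_{\mathcal F}(0,T;L^2(0,1)),
\]
and of its Cartesian powers, are denoted by $\|\cdot\|_Q$ and $\langle\cdot,\cdot\rangle_Q$. Functions on a subset of $(0,1)$ are extended by zero. We also set
\[
V=H_0^2(0,1),\quad V_4=H^4(0,1)\cap V,\quad
A=\eta\partial_x^4+\partial_x^3+k\partial_x^2,\quad
A^*=\eta\partial_x^4-\partial_x^3+k\partial_x^2 .
\]

Given $a,b\in L^\infty_{\mathcal F}(0,T;L^\infty(0,1))$ and $y_0\in L^2_{\mathcal F_0}(\Omega;L^2(0,1))$, the state equation is
\begin{equation}\label{state}
\begin{cases}
dy+Ay\,dt=[ay+f\chi_{\cO}+v\chi_{\cD}+\psi_1]\,dt+[by+g+\psi_2]\,dW(t)&\text{in }Q,\\
y=y_x=0&\text{on }(0,T)\times\{0,1\},\\
y(0)=y_0&\text{in }(0,1).
\end{cases}
\end{equation}
The leaders are $f$ and $g$. We collect the disturbances $\psi=(\psi_1,\psi_2)$ and the follower $v$ in one variable $w$. The admissible spaces are
\[
(f,g)\in\cH^{f,g}=L^2_{\mathcal F}(0,T;L^2(\cO))\times\cH,\qquad
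w=(\psi_1,\psi_2,v)\in\cW=\cH\times\cH\times L^2_{\mathcal F}(0,T;L^2(\cD)).
\]
Throughout, $c$ and $C$ are positive constants depending only on $\cO,T,k,\eta,\|a\|_\infty,\|b\|_\infty$.

For $y\in V$ one has
\begin{equation}\label{garding}
\langle Ay,y\rangle_{V',V}=\eta\|y_{xx}\|^2-k\|y_x\|^2\ge c\|y\|_V^2-C\|y\|^2 .
\end{equation}
Hence the variational theory \cite{KR} gives a unique solution $y=y(y_0,f,g,w)$ of \eqref{state} in
\[
L^2_{\mathcal F}(\Omega;C([0,T];L^2(0,1)))\cap L^2_{\mathcal F}(0,T;V).
\]
It is linear in the data, with norm at most $C(\|y_0\|_\Omega+\|(f,g)\|_Q+\|w\|_Q)$. The same theory provides It\^o's formula for the scalar product of two processes in this space with drifts in $L^2_{\mathcal F}(0,T;V')$ and diffusions in $\cH$.

Let $y_d=(y_d^0,y_d^1,y_d^2)$ be the targets, with $y_d^i\in L^2_{\mathcal F}(0,T;L^2(\cO_d^i))$, and put
\[
\cC y=\big(y\chi_{\cO_d^0},\;y_x\chi_{\cO_d^1},\;y_{xx}\chi_{\cO_d^2}\big).
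\]
For $\beta,\delta_1,\delta_2>0$, the robust cost and the leaders' cost are
\begin{align*}
\cJ_r(f,g;w)&=\tfrac12\|\cC y-y_d\|_Q^2+\tfrac\beta2\|v\|_Q^2-\tfrac{\delta_1}2\|\psi_1\|_Q^2-\tfrac{\delta_2}2\|\psi_2\|_Q^2,\\
\cJ(f,g)&=\tfrac12\|f\|_Q^2+\tfrac12\|g\|_Q^2 .
\end{align*}
The response to $(f,g)$ is a saddle point $w^\star=(\psi^\star,v^\star)$ of $\cJ_r(f,g;\cdot)$. This means that $v^\star$ is a minimizer when $\psi=\psi^\star$, and $\psi^\star$ is a maximizer when $v=v^\star$. The leaders seek the cheapest pair whose response leads to $y(T)=0$.

The decay of the targets is measured by the weights
\[
\gamma(t)=\frac1{T-t},\qquad \rho(t)=e^{\gamma(t)} .
\]
Our main result is the following.

\begin{thm}[Robust Stackelberg strategy]\label{main}
There are $\delta_0,C_T>0$, depending only on $\cO$, $T$, $k$, $\eta$, $\|a\|_\infty$, $\|b\|_\infty$, with the following property. Let $\beta,\delta_1,\delta_2\ge\delta_0$, let $y_0\in L^2_{\mathcal F_0}(\Omega;L^2(0,1))$, and suppose that $\|\rho y_d\|_Q<\infty$. Then each $(f,g)\in\cH^{f,g}$ determines a unique saddle point $w^\star(f,g)\in\cW$, and
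\begin{equation}\label{minimax}
\cJ_r(f,g;w^\star)=\max_\psi\min_v\cJ_r(f,g;\psi,v)=\min_v\max_\psi\cJ_r(f,g;\psi,v).
\end{equation}
The set of pairs $(f,g)$ for which $y=y(y_0,f,g,w^\star(f,g))$ satisfies
\[
y(T,\cdot)=0\quad\text{in }(0,1),\quad\text{a.s.},
\]
is nonempty. On this set $\cJ$ has a unique minimizer $(\widehat f,\widehat g)$, and
\begin{equation}\label{cost}
\|\widehat f\|_Q^2+\|\widehat g\|_Q^2\le C_T\big(\|y_0\|_\Omega^2+\|\rho y_d\|_Q^2\big).
\end{equation}
\end{thm}

This contains \cite[Theorem 1.1]{EOR}, which asserts the result for some weight blowing up at $T$ under the additional hypotheses
\begin{equation}\label{geom}
\cO\cap\cD=\emptyset,\qquad \cO\cap\cO_d^0\ne\emptyset,\qquad \cO\cap\cO_d^0\nsubseteq\cO_d^1\cup\cO_d^2 .
\end{equation}
In particular, Theorem \ref{main} covers the cases $\cO_d^0=\cO_d^1$ and $\cO_d^0=\cO_d^2$, left open in \cite{EOR}. It also covers observation regions disjoint from $\cO$.

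Hierarchical control of PDEs originates with Lions \cite{Lions}, and the saddle point formulation of robustness was developed in \cite{BTZ}. The two were combined for heat equations in \cite{HT} and for the deterministic KS equation in \cite{BM}. Carleman estimates for one-dimensional fourth-order parabolic equations can be found in \cite{CM,Zhou} and, in the stochastic case, in \cite{GCL}. For equations without a follower, L\"u and Wang \cite{LW} recently showed how deterministic controllability can be lifted to stochastic systems with a control in the whole diffusion. None of these results is used in our proof.

The only earlier proof of \cite[Theorem 1.1]{EOR} that we know is the original one. It starts from the Carleman estimates of \cite{Zhou} and \cite{GCL}, and extends each to sources in $H^{-2}$ by solving an auxiliary control problem. It then combines them into an estimate for a coupled forward--backward system and removes unwanted local terms with three cutoffs. This is where the conditions on $\cO_d^i$ in \eqref{geom} enter. A change of weights and a penalization argument finish that proof.

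Here one estimate for one equation is enough. The response $w^\star$ after a time $s$ depends only on the tracking error after $s$, so it inherits any decay of that error measured by an increasing function of time. We therefore look for controls that make the state decay with the \emph{same} time weight as the source. We obtain them from a Carleman weight that is a product of a function of $t$ and a function of $x$. The spatial factor is bounded above and below, and is dropped at the end.

\begin{rmk}
Several devices below come from earlier work. The splitting of a conjugated operator into symmetric and antisymmetric parts, with a convex weight, is classical \cite{Hormander}. The construction of weighted controls by duality follows Fursikov and Imanuvilov \cite{FI}, and the treatment of the It\^o term by a second control follows Tang and Zhang \cite{TZ}. Choosing the time weight so that the term at $t=0$ has a good sign is an idea of Badra, Ervedoza and Guerrero \cite{BEG}. Controlling a source term and then applying a contraction is the strategy of \cite{LTT}, where source and state have different time weights, and of \cite{HLP} for stochastic equations, where the weights depend on $x$. Lemma \ref{stationary} is in the spirit of the resolvent conditions of Duyckaerts and Miller \cite{DM}.
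\end{rmk}

Besides well-posedness, It\^o's formula and martingale representation, we quote two textbook facts.
\begin{itemize}
\item The operator $-A^*$ with domain $V_4$ generates a strongly continuous semigroup on $L^2(0,1)$ \cite[Section 7.2]{Pazy}.
\item Let $\cB$ be a bounded open interval and $\|\cdot\|_{\cB}$ the norm of $L^2(\cB)$. For $u\in H^4(\cB)$, $\mu\ge1$ and $0\le j\le3$, one has \cite[Theorem 5.2]{AF}
\begin{equation}\label{interp}
\mu^{3-j}\|\partial_x^ju\|_{\cB}\le C_{\cB}\big(\mu^{-1}\|\partial_x^4u\|_{\cB}+\mu^3\|u\|_{\cB}\big).
\end{equation}
\end{itemize}

Section \ref{sec2} describes the saddle point and its decay. Section \ref{sec3} proves the Carleman estimate, and Section \ref{sec4} turns it into a control result with a source term. Theorem \ref{main} is proved in Section \ref{sec5}.

\section{Robust Follower Control: Characterization and Decay}\label{sec2}

Define $\cK:\cW\to\cH^3$ by $\cK w=\cC y(0,0,0,w)$. By well-posedness, its norm is at most a constant $C_0>0$ depending only on $T,k,\eta,\|a\|_\infty,\|b\|_\infty$. Put
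\[
\Lambda w=(-\delta_1\psi_1,-\delta_2\psi_2,\beta v),\qquad \delta=\min\{\beta,\delta_1,\delta_2\}.
\]

\begin{prop}\label{saddle}
Let $\delta>C_0^2$. For every $(f,g)\in\cH^{f,g}$ there is a unique saddle point $w^\star(f,g)$. It satisfies \eqref{minimax}, is a continuous affine function of $(f,g)$, and is the unique solution in $\cW$ of
\begin{equation}\label{response}
w=-\Lambda^{-1}\cK^*\big(\cC y(y_0,f,g,w)-y_d\big).
\end{equation}
\end{prop}

\begin{proof}
With $h=\cC y(y_0,f,g,0)-y_d$, we have
\[
\cJ_r(f,g;w)=\tfrac12\|\cK w+h\|_Q^2+\tfrac12\langle\Lambda w,w\rangle_Q .
\]
The Hessian in $v$ is at least $\beta$, and the Hessian in $\psi$ is at most $C_0^2-\delta<0$. Thus the inner extrema in \eqref{minimax} are attained, and the saddle points are exactly the critical points. The critical point equation is \eqref{response}, that is,
\[
(I+\Lambda^{-1}\cK^*\cK)w=-\Lambda^{-1}\cK^*h .
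\]
Since $\Lambda^{-1}\cK^*\cK$ has norm less than one, there is a unique solution, and it is a bounded linear function of $h$. Finally, the saddle point inequalities give $\min\max\le\cJ_r(f,g;w^\star)\le\max\min$. The inequality $\max\min\le\min\max$ always holds, so \eqref{minimax} follows.
\end{proof}

\begin{lm}\label{causal}
For every $r\in\cH^3$, one has $\|\rho\cK^*r\|_Q\le C_0\|\rho r\|_Q$.
\end{lm}

\begin{proof}
Let $\Pi_s$ be multiplication by $\chi_{(s,T)}(t)$. If $w$ vanishes before time $s$, so does $y(0,0,0,w)$. Hence $\cK\Pi_s=\Pi_s\cK\Pi_s$. Taking adjoints gives $\Pi_s\cK^*=\Pi_s\cK^*\Pi_s$, and so
\[
\|\Pi_s\cK^*r\|_Q\le C_0\|\Pi_sr\|_Q\qquad(0\le s<T).
\]
By Tonelli's theorem, every square-integrable process $z$ satisfies
\[
\|\rho z\|_Q^2=\rho(0)^2\|z\|_Q^2+\int_0^T(\rho^2)'(s)\,\|\Pi_sz\|_Q^2\,ds .
\]
As $(\rho^2)'\ge0$, the claim follows by comparing $z=\cK^*r$ with $z=r$.
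\end{proof}

\section{A Carleman Estimate with Weights Depending Only on Time}\label{sec3}

Let $\cP$ be the space of processes
\[
p(t)=p(0)+\int_0^t\dot p\,ds+\int_0^tP\,dW(s),\qquad
p(0)\in L^2_{\mathcal F_0}(\Omega;V_4),\quad \dot p,P\in L^2_{\mathcal F}(0,T;V_4).
\]
The drift $\dot p$ and the diffusion $P$ are determined by $p$. We put $Lp=-\dot p+A^*p-ap$.

\begin{thm}\label{carleman}
Every $p\in\cP$ satisfies
\begin{equation}\label{carl}
\|p(0)\|_\Omega^2+\|\rho^{-1}p\|_Q^2\le
C\Big(\|\gamma^{-1}\rho^{-1}Lp\|_Q^2+\|\rho^{-1}p\chi_{\cO}\|_Q^2+\|\rho^{-1}P\|_Q^2\Big).
\end{equation}
\end{thm}

\subsection{The Stationary Inequality}

Fix an interval $\cB=(x_1,x_2)$ with $\overline{\cB}\subset\cO$, and a function $\kappa\in C^\infty([0,1])$ such that
\[
\kappa'(x)=x+1\ \text{ on }[0,x_1],\qquad \kappa'(x)=x-2\ \text{ on }[x_2,1],\qquad |\kappa'|\le2\ \text{ on }[0,1].
\]
For $\lambda\ge1$ put $\ell=\lambda\kappa'$. Each derivative of $\ell$ is $O(\lambda)$, and
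\begin{equation}\label{ell}
\ell(0)=\lambda,\qquad \ell(1)=-\lambda,\qquad \ell'=\lambda\ \text{ and }\ |\ell|\ge\lambda\ \text{ on }[0,1]\setminus\cB .
\end{equation}
Constants are independent of $\lambda$ until it is fixed at the end of this section. For $u\in V_4$, write $u_j=\partial_x^ju$ and
\[
\cI(u)=\sum_{j=0}^3\lambda^{6-2j}\|u_j\|^2,\qquad
\cI_{\cB}(u)=\sum_{j=0}^3\lambda^{6-2j}\|u_j\|_{\cB}^2 .
\]
Define
\begin{align*}
Su&=\eta\big(u_4+6(\ell^2u_1)'+\ell^4u+145\lambda^4u\big),& Nu&=-2\eta\,(N_1u+N_2u),\\
N_1u&=(2\ell u_2+\ell'u_1)',& N_2u&=2\ell^3u_1+3\ell^2\ell'u .
\end{align*}
The operator $S$ is symmetric on $V_4$. Moreover $\langle Nu,u\rangle=0$, because $\langle N_1u,u\rangle=-\int_0^1(\ell u_1^2)'\,dx$ and $\langle N_2u,u\rangle=\int_0^1(\ell^3u^2)'\,dx$.

Conjugation by $e^{\lambda\kappa}$ replaces $\partial_x$ by $\partial_x-\ell$. Hence both $e^{\lambda\kappa}(A^*-a)(e^{-\lambda\kappa}u)$ and $(S+N-145\eta\lambda^4)u$ equal
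\[
\eta\,(u_4-4\ell u_3+6\ell^2u_2-4\ell^3u_1+\ell^4u)
\]
up to terms $q\,u_j$ with $j\le3$ and $|q|\le C\lambda^{3-j}$. Therefore
\begin{equation}\label{conj}
e^{\lambda\kappa}(A^*-a)(e^{-\lambda\kappa}u)+145\eta\lambda^4u=Su+Nu+Ru,\qquad \|Ru\|^2\le C\,\cI(u).
\end{equation}

We also need two bounds for the quadratic form
\[
\langle Su,u\rangle=\eta\big(\|u_2\|^2-6\|\ell u_1\|^2+\|\ell^2u\|^2+145\lambda^4\|u\|^2\big).
\]
Integration by parts gives $\|u_1\|^2\le\|u\|\|u_2\|$ and $\|u_2\|^2\le\|u_1\|\|u_3\|$. It follows that
\[
6\|\ell u_1\|^2\le24\lambda^2\|u\|\|u_2\|\le\|u_2\|^2+144\lambda^4\|u\|^2,\qquad \|u_2\|^3\le\|u\|\|u_3\|^2,
\]
and thus
\begin{equation}\label{form}
\eta\lambda^4\|u\|^2\le\langle Su,u\rangle\le C\,\cI(u)^{2/3}\|u\|^{2/3}.
\end{equation}

\begin{lm}\label{stationary}
There is $\lambda_0\ge1$, depending only on $\cB,\kappa,T,\eta$, such that for all $\lambda\ge\lambda_0$, $\tau\ge T^{-2}$ and $u\in V_4$,
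\begin{equation}\label{stat}
c\lambda\big(\cI(u)+\tau^{3/2}\|u\|^2\big)\le\|(S-\tau)u\|^2+2\langle Su,Nu\rangle+C\lambda^{13}\tau^{3/2}\|u\|_{\cB}^2 .
\end{equation}
\end{lm}

\begin{proof}
Put $M=S-\tau$ and $\cE=\cI(u)+\lambda^{-2}\|Mu\|^2$.

\medskip\noindent\textbf{Step 1. The cross term.}
Write $X\simeq Y$ if $|X-Y|\le C\,\cI(u)$. Thus $\int q\,u_iu_j\simeq0$ whenever $i,j\le3$ and $|q|\le C\lambda^{6-i-j}$; all integrals are over $(0,1)$. Integrating by parts, with $u=u_1=0$ at both endpoints, we find
\begin{align*}
\langle u_4,N_1u\rangle&=\int u_4(2\ell u_3+3\ell'u_2+\ell''u_1)
\simeq\big[\ell u_3^2+3\ell'u_2u_3\big]_0^1-4\int\ell'u_3^2,\\
\langle u_4,N_2u\rangle&\simeq-\int u_3(2\ell^3u_2+9\ell^2\ell'u_1)
\simeq-\big[\ell^3u_2^2\big]_0^1+12\int\ell^2\ell'u_2^2,\\
\langle(\ell^2u_1)',N_1u\rangle&\simeq\int(2\ell^3u_2u_3+3\ell^2\ell'u_2^2+4\ell^2\ell'u_1u_3)
\simeq\big[\ell^3u_2^2\big]_0^1-4\int\ell^2\ell'u_2^2,\\
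\langle(\ell^2u_1)',N_2u\rangle&\simeq-\int(2\ell^5u_1u_2+9\ell^4\ell'u_1^2)
=-4\int\ell^4\ell'u_1^2,\\
\langle\ell^4u,N_1u\rangle&\simeq-\int(2\ell^5u_1u_2+\ell^4\ell'u_1^2+8\ell^4\ell'uu_2)
\simeq12\int\ell^4\ell'u_1^2,\\
\langle\ell^4u,N_2u\rangle&=\int(2\ell^7uu_1+3\ell^6\ell'u^2)
=-4\int\ell^6\ell'u^2 .
\end{align*}
Add these lines with coefficients $1,1,6,6,1,1$ and multiply by $-4\eta^2$. Since $\langle u,Nu\rangle=0$, the result is
\[
2\langle Su,Nu\rangle\simeq16\eta^2\int\ell'\big(u_3^2+3\ell^2u_2^2+3\ell^4u_1^2+\ell^6u^2\big)
-4\eta^2\big[\ell u_3^2+3\ell'u_2u_3+5\ell^3u_2^2\big]_0^1 .
\]
By \eqref{ell}, each endpoint contributes $4\eta^2\lambda(u_3^2\pm3u_2u_3+5\lambda^2u_2^2)$, which is nonnegative. Using \eqref{ell} in the integral as well, we get
\begin{equation}\label{cross}
2\langle Su,Nu\rangle\ge(16\eta^2\lambda-C)\,\cI(u)-C\lambda\,\cI_{\cB}(u).
\end{equation}

\medskip\noindent\textbf{Step 2. The gain in $\tau$.}
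Let $X=\tau^{3/4}\|u\|$. We claim that
\begin{equation}\label{gain}
X^2\le C\cE .
\end{equation}
If $\tau\le\lambda^4$, then $X^2\le\lambda^6\|u\|^2\le\cE$. If $\tau>\lambda^4$, then $\tau u=Su-Mu$ and \eqref{form} give
\[
X^2=\tau^{1/2}\langle Su-Mu,u\rangle\le C\,\cI(u)^{2/3}X^{2/3}+\tau^{-1/4}\|Mu\|X
\le C\cE^{2/3}X^{2/3}+\cE^{1/2}X .
\]
Young's inequality then yields \eqref{gain}.

\medskip\noindent\textbf{Step 3. The local term.}
From the definition of $S$, \eqref{gain} and $\tau\ge T^{-2}$, we have
\[
\|u_4\|^2\le C\big(\|Mu\|^2+\lambda^2\cI(u)+\tau^2\|u\|^2\big)\le C\lambda^2\tau^{1/2}\cE .
\]
Apply \eqref{interp} with $\mu=\lambda^2\tau^{1/4}$, which is at least $\lambda$ once $\lambda\ge T^{1/2}$. This gives
\[
\cI_{\cB}(u)\le C\big(\mu^{-2}\|u_4\|^2+\mu^6\|u\|_{\cB}^2\big)\le C\lambda^{-2}\cE+C\lambda^{12}\tau^{3/2}\|u\|_{\cB}^2 .
\]
Inserting this in \eqref{cross} and taking also $\lambda\ge16\eta^2$, we obtain
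\[
\|Mu\|^2+2\langle Su,Nu\rangle\ge(16\eta^2\lambda-C)\,\cE-C\lambda^{13}\tau^{3/2}\|u\|_{\cB}^2 .
\]
For large $\lambda$, this and \eqref{gain} prove \eqref{stat}.
\end{proof}

\subsection{The Stochastic Inequality}

\begin{proof}[Proof of Theorem \ref{carleman}]
Set
\[
\theta(t,x)=\gamma^{-3/2}\rho^{-1}\exp\big(145\eta\lambda^4t+\lambda\kappa(x)\big),\qquad
\tau(t)=\gamma^2+\tfrac32\gamma,\qquad M(t)=S-\tau(t).
\]
Since $\gamma'=\gamma^2$ and $\gamma\ge1/T$, we have
\[
\theta_t=(145\eta\lambda^4-\tau)\theta,\qquad T^{-2}\le\gamma^2\le\tau\le C\gamma^2,\qquad \tau'\le C\tau^{3/2}.
\]
The process $u=\theta p$ has drift $\dot u=\theta\dot p+\theta_tp$ and diffusion $U=\theta P$. For every $n$, the function $\gamma^n\theta(t,\cdot)$ tends to zero in $C^4([0,1])$ as $t\to T$. Also $\E\sup_t\|p(t)\|_{V_4}^2<\infty$. Hence all the integrals below are finite, the stochastic integral has mean zero, and no term arises at $t=T$.

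By \eqref{conj},
\[
\theta Lp-Ru=Mu+(Nu-\dot u).
\]
Take squared norms, discard $\|Nu-\dot u\|_Q^2$, and use $\langle u,Nu\rangle=0$. This gives
\begin{equation}\label{square}
\|Mu\|_Q^2+2\langle Su,Nu\rangle_Q-2\langle Mu,\dot u\rangle_Q\le2\|\theta Lp\|_Q^2+C\,\E\int_0^T\cI(u)\,dt .
\end{equation}
Let $\lambda\ge\lambda_0$ satisfy $\eta\lambda^4\ge1+\tau(0)$. It\^o's formula for $\langle Mu,u\rangle$ and the lower bound in \eqref{form} yield
\begin{align*}
-2\langle Mu,\dot u\rangle_Q
&=\E\langle M(0)u(0),u(0)\rangle+\E\int_0^T\big(\langle MU,U\rangle-\tau'\|u\|^2\big)\,dt\\
&\ge\|u(0)\|_\Omega^2-\|\tau^{1/2}U\|_Q^2-C\|\tau^{3/4}u\|_Q^2 .
\end{align*}
We insert this bound and \eqref{stat} in \eqref{square}, and obtain
\begin{align*}
&\|u(0)\|_\Omega^2+(c\lambda-C)\,\E\int_0^T\big(\cI(u)+\tau^{3/2}\|u\|^2\big)\,dt\\
&\qquad\le2\|\theta Lp\|_Q^2+C\lambda^{13}\|\tau^{3/4}\theta p\chi_{\cB}\|_Q^2+\|\tau^{1/2}\theta P\|_Q^2 .
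\end{align*}
Now fix $\lambda$ so large that also $c\lambda-C\ge1$. Then, on $Q$,
\[
c\rho^{-1}\le\tau^{3/4}\theta\le C\rho^{-1},\qquad \theta\le C\gamma^{-1}\rho^{-1},\qquad \tau^{1/2}\theta\le C\rho^{-1},
\]
and $\theta(0,\cdot)\ge c$. This proves \eqref{carl}.
\end{proof}

\section{Null Controllability with a Source Term}\label{sec4}

Consider, with the boundary conditions of \eqref{state}, the equation
\begin{equation}\label{source}
dy+Ay\,dt=[ay+F+f\chi_{\cO}]\,dt+G\,dW(t),\qquad y(0)=y_0 .
\end{equation}
In the next result the source $F$ and the state $y$ carry the same weight.

\begin{prop}\label{control}
For $y_0\in L^2_{\mathcal F_0}(\Omega;L^2(0,1))$ and $F\in\cH$ with $\|\rho F\|_Q<\infty$, there is a pair $(f,G)\in\cH^{f,g}$, depending linearly on $(y_0,F)$, such that the solution of \eqref{source} satisfies $y(T)=0$ a.s.\ and
\begin{equation}\label{sameweight}
\|\rho f\|_Q+\|\rho G\|_Q+\|\rho y\|_{L^2_{\mathcal F}(0,T;V)}\le C\big(\|y_0\|_\Omega+\|\rho F\|_Q\big).
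\end{equation}
\end{prop}

\begin{proof}
Put $m=\|y_0\|_\Omega+\|\rho F\|_Q$.

\medskip\noindent\textbf{Step 1. Duality.}
For $p\in\cP$, let $\Gamma p=\rho^{-1}(\gamma^{-1}Lp,\;p\chi_{\cO},\;P)\in\cH^3$. By Theorem \ref{carleman},
\[
\big|\E\langle y_0,p(0)\rangle+\langle F,p\rangle_Q\big|\le Cm\,\|\Gamma p\|_Q .
\]
The Riesz theorem gives a unique $r=(r_1,r_2,r_3)$ in the closure of $\Gamma\cP$ such that
\[
\langle r,\Gamma p\rangle_Q=\E\langle y_0,p(0)\rangle+\langle F,p\rangle_Q\qquad\text{for all }p\in\cP .
\]
It is linear in $(y_0,F)$, and $\|r\|_Q\le Cm$. Define
\[
y=\gamma^{-1}\rho^{-1}r_1,\qquad f=-\rho^{-1}r_2\chi_{\cO},\qquad G=-\rho^{-1}r_3 .
\]
Then
\begin{equation}\label{dualbound}
\|\gamma\rho y\|_Q+\|\rho f\|_Q+\|\rho G\|_Q\le Cm,
\end{equation}
and, for all $p\in\cP$,
\begin{equation}\label{weak}
\langle y,-\dot p+A^*p\rangle_Q=\E\langle y_0,p(0)\rangle+\langle ay+F+f\chi_{\cO},p\rangle_Q+\langle G,P\rangle_Q .
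\end{equation}

\medskip\noindent\textbf{Step 2. The process $y$ solves \eqref{source}.}
Treating $ay\in\cH$ as a given source, let $\bar y$ be the variational solution of
\[
d\bar y+A\bar y\,dt=[ay+F+f\chi_{\cO}]\,dt+G\,dW(t),\qquad\bar y(0)=y_0 .
\]
Comparing It\^o's formula for $\langle\bar y,p\rangle$ with \eqref{weak} gives
\begin{equation}\label{orth}
\langle y-\bar y,-\dot p+A^*p\rangle_Q=0\qquad\text{for all }p\in\cP\text{ with }p(T)=0 .
\end{equation}
Given $\phi\in L^2_{\mathcal F}(0,T;D((A^*)^2))$, set
\[
\widetilde p(t)=\int_t^Te^{-(s-t)A^*}\phi(s)\,ds,\qquad p(t)=\E[\widetilde p(t)\mid\mathcal F_t].
\]
We have $\widetilde p(t)=\int_t^T(\phi-A^*\widetilde p)\,ds$ in $V_4$. By the tower property,
\[
p(t)+\int_0^t(\phi-A^*p)\,ds=\E\Big[\int_0^T(\phi-A^*p)\,ds\;\Big|\;\mathcal F_t\Big].
\]
The right-hand side is a square-integrable $V_4$-valued martingale. Martingale representation shows that $p\in\cP$, with $-\dot p+A^*p=\phi$ and $p(T)=0$. Such $\phi$ are dense in $\cH$, so \eqref{orth} gives $y=\bar y$.

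\medskip\noindent\textbf{Step 3. Energy estimate.}
Apply It\^o's formula to $\rho^2\|y\|^2$ on $[0,t]$, with $t<T$. Using \eqref{garding}, $(\rho^2)'=2\gamma^2\rho^2$, $\gamma\ge1/T$ and \eqref{dualbound}, we get
\begin{align*}
&\rho(t)^2\|y(t)\|_\Omega^2+c\,\E\int_0^t\rho^2\|y\|_V^2\,ds\\
&\qquad\le C\big(\|y_0\|_\Omega^2+\|\gamma\rho y\|_Q^2+\|\rho F\|_Q^2+\|\rho f\|_Q^2+\|\rho G\|_Q^2\big)\le Cm^2 .
\end{align*}
Letting $t\to T$ proves \eqref{sameweight}. Since $\rho(t)\to\infty$ and $y$ is continuous in mean square, it also proves $y(T)=0$ a.s.
\end{proof}

\section{Proof of the Main Result}\label{sec5}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\cW_\rho$ be the Hilbert space of those $w\in\cW$ whose norm $\|\rho w\|_Q$ is finite.

\medskip\noindent\textbf{Step 1. Leaders for a given $w$.}
For $w=(\psi_1,\psi_2,v)\in\cW_\rho$, apply Proposition \ref{control} with $F=\psi_1+v\chi_{\cD}$. Denote the controls and the state by $f^w,G^w,y^w$, and put
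\[
g^w=G^w-by^w-\psi_2 .
\]
Then $y^w$ solves \eqref{state}, so $y^w=y(y_0,f^w,g^w,w)$, and $y^w(T)=0$. These processes are linear in $(y_0,w)$. By \eqref{sameweight},
\begin{equation}\label{C1}
\|\rho f^w\|_Q+\|\rho g^w\|_Q+\|\rho\,\cC y^w\|_Q\le C_1\big(\|y_0\|_\Omega+\|\rho w\|_Q\big),
\end{equation}
where $C_1>0$ depends only on $\cO,T,k,\eta,\|a\|_\infty,\|b\|_\infty$.

\medskip\noindent\textbf{Step 2. Contraction.}
Take $\delta_0=2C_0\max\{C_0,C_1\}$ and $\delta\ge\delta_0$. Proposition \ref{saddle} gives the assertions about the saddle point. Define
\[
\Phi(w)=-\Lambda^{-1}\cK^*(\cC y^w-y_d).
\]
By Lemma \ref{causal} and \eqref{C1},
\[
\|\rho\Phi(w)\|_Q\le\tfrac12\big(\|y_0\|_\Omega+\|\rho w\|_Q\big)+\tfrac1{2C_1}\|\rho y_d\|_Q .
\]
Thus the affine map $\Phi$ sends $\cW_\rho$ into itself. The same bound with $y_0=0$ and $y_d=0$ shows that its linear part has norm at most $1/2$. Hence $\Phi$ has a fixed point $w$, and
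\[
\|\rho w\|_Q\le\|y_0\|_\Omega+C_1^{-1}\|\rho y_d\|_Q .
\]
The equation $w=\Phi(w)$ is \eqref{response} for the leaders $(f^w,g^w)$. Therefore $w=w^\star(f^w,g^w)$, and the corresponding state $y^w$ vanishes at time $T$. Since $\rho\ge1$, \eqref{C1} also gives
\begin{equation}\label{feasible}
\|f^w\|_Q+\|g^w\|_Q\le2C_1\|y_0\|_\Omega+\|\rho y_d\|_Q .
\end{equation}

\medskip\noindent\textbf{Step 3. Optimal leaders.}
By Proposition \ref{saddle} and well-posedness, the map
\[
(f,g)\longmapsto y\big(y_0,f,g,w^\star(f,g)\big)(T)
\]
is continuous and affine from $\cH^{f,g}$ to $L^2_{\mathcal F_T}(\Omega;L^2(0,1))$. Its zero set is closed and convex, and it is nonempty by Step 2. It therefore has a unique element $(\widehat f,\widehat g)$ of least norm, which is the minimizer of $\cJ$ on this set. Comparison with \eqref{feasible} gives \eqref{cost} with $C_T=\max\{8C_1^2,2\}$.
\end{proof}

\begin{rmk}
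Taking $\psi_1=\psi_2=0$, $w=v$ and $\Lambda=\beta I$ in Sections \ref{sec2} and \ref{sec5} proves the disturbance-free result \cite[Proposition 1.1]{EOR}. It holds for $\beta\ge\delta_0$ and $\|\rho y_d\|_Q<\infty$, again without \eqref{geom}.
\end{rmk}

\end{document}
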